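\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\matr}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of local convergence for angle-based\\ triangular formations with estimated distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Li, Borja, van der Schaft and Scherpen on angle-based formation control. Three damped double integrators are driven by virtual springs and dampers on two angles, with distances replaced by estimates. They converge to the desired non-collinear shape if the initial angle errors, velocities and estimation errors are small. We use the compact form of the control law, since its expanded formulas contain misprints. The proof rests on one observation: the angle Jacobians of the three agents have proportional Gram matrices. Stability then follows from the real part of one scalar equation, with no energy balance for the estimators and no invariance principle. Each agent may choose its own positive gains, and the convergence is exponential. The argument extends to triangulated Laman graphs when the agents acting on an angle share its gains. Without this condition, a formation of four agents can be unstable.
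\end{abstract}

\section{Introduction}

A formation can be prescribed by displacements, distances, bearings or angles \cite{oh,jing,chen}. Angles can be computed from bearings alone, and they leave the position, orientation and size of the group free. Their gradients, however, depend on the distances between the agents, which a bearing sensor does not supply.

Li, Borja, van der Schaft and Scherpen \cite{li} address this difficulty for damped double integrators, building on \cite{li21,mahony,stacey}. They attach virtual springs and dampers to the angle errors and replace each distance in the gradients by an estimate. Their main result, Theorem~1 of \cite{li}, states that three agents converge locally to the desired triangle. Its proof differentiates a Hamiltonian with thirteen terms, eight of which belong to the estimators, and then combines LaSalle's principle with a rank lemma. The computation of the derivative is omitted there. Moreover, a Hamiltonian of that form can be nonincreasing only if the agents use equal spring gains (Remark~\ref{rem:energy}), whereas the theorem lets each agent choose its own. Our comments and equation numbers refer to the arXiv version of \cite{li}; we have not seen the full text of the journal version.

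Related stability proofs follow two main routes. The first uses the total energy, either with an invariance argument \cite{lisun} or with an added cross term \cite{suttner}, and needs forces that derive from a common potential. The second uses linearization. It is applied to a different angle controller in \cite{chen} and to broad classes of single-integrator controllers in \cite{theran,marina}. Another controller for angle formations of double integrators is given in \cite{chenshi}.

We follow the second route, with classical tools. Lemma~\ref{lem:red} is an instance of the Lyapunov--Malkin argument \cite{malkin}, which we prove in full. The complex ratio in Lemma~\ref{lem:gram} is Bookstein's shape coordinate \cite{bookstein}. Excluding eigenvalues by taking real parts is the usual argument for positive real functions \cite[Ch.~6]{khalil}, and it is used for displacement control on star graphs in \cite{marina}. The step that we have not found elsewhere is the use of the shape coordinate to make this argument work for unequal gains.

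The paper makes two contributions:
\begin{itemize}
\item[\textbf{(i)}] We prove Theorem~1 of \cite{li} for arbitrary positive masses, friction coefficients and gains, and add an exponential rate. The estimator equations enter only through the bound $\dot{\hat r}=O(|v|)$. We correct misprints in the control law and make explicit that the initial velocities and estimation errors are small. Examples show that neither step can be left out.
\item[\textbf{(ii)}] We prove the extension to triangulated Laman graphs, Theorem~2 of \cite{li}, when the agents acting on an angle share its gains, as they do in the simulations of \cite{li}. We show that for unrestricted gains the desired formation can be unstable.
\end{itemize}

Section~2 fixes the notation and the model. Section~3 contains the controller and the whole proof of the main theorem. Larger graphs are treated in Section~4 and the examples in Section~5. Section~6 concludes.

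\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Let $q_1,q_2,q_3\in\mathbb R^2$ be distinct positions, with edge vectors
\[
z_k=q_2-q_1,\qquad z_j=q_3-q_1,\qquad z_i=q_3-q_2 .
\]
For an edge $h$, write $r_h=|z_h|$, $s_h=z_h/r_h$ and $P_h=I_2-s_hs_h^T$. The interior angles $\theta$ at agent~1 and $\phi$ at agent~3 satisfy $\cos\theta=s_k^Ts_j$ and $\cos\phi=s_i^Ts_j$. Their desired values $\theta^*,\phi^*$ are those of a non-collinear triangle, and the angle error is
\[
e=(\cos\theta-\cos\theta^*,\ \cos\phi-\cos\phi^*)^T .
\]
The angle Jacobians $L_n=\partial e/\partial q_n\in\mathbb R^{2\times2}$ are, as in \cite[(12)--(13)]{li},
\begin{equation}\label{eq:L}
L_1=\matr{-\frac{s_j^TP_k}{r_k}-\frac{s_k^TP_j}{r_j}\\[4pt]-\frac{s_i^TP_j}{r_j}},\qquad
L_2=\matr{\frac{s_j^TP_k}{r_k}\\[4pt]-\frac{s_j^TP_i}{r_i}},\qquad
L_3=\matr{\frac{s_k^TP_j}{r_j}\\[4pt]\frac{s_j^TP_i}{r_i}+\frac{s_i^TP_j}{r_j}} .
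\end{equation}

We write $\xi^H$ for the conjugate transpose of $\xi$. Apart from basic facts on differential equations, the main proof quotes only Lyapunov's matrix theorem \cite[Theorem~4.6]{khalil}: if all eigenvalues of a real matrix $A$ have negative real part, then $A^TS+SA=-I$ for some symmetric positive definite $S$.

\subsection{Problem Formulation}

In terms of velocities, the port-Hamiltonian agents of \cite{li} obey
\begin{equation}\label{eq:model}
\dot q_n=v_n,\qquad m_n\dot v_n=-D_nv_n+U_n .
\end{equation}
Here $m_n>0$ is the mass, $U_n$ is the input, and $D_n>0$ is the friction coefficient, a scalar as in the stability analysis of \cite{li}. The problem is to show that the controller below drives $e$ to zero when the agents start near a desired formation at rest.

\section{Formation Stabilization}

\subsection{Controller and estimators}

The estimated Jacobians $\hat L_n$ are obtained by replacing each of the eight denominators in \eqref{eq:L} by an estimate of its own. The control law \cite[(59)]{li} is
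\begin{equation}\label{eq:U}
U_n=-\hat L_n^T\gamma_n,\qquad \gamma_n=C_ne+\Delta_n\dot e ,
\end{equation}
where $C_n=\diag(c_{\theta n},c_{\phi n})$ and $\Delta_n=\diag(d_{\theta n},d_{\phi n})$ contain the spring and damper gains of agent $n$. If $\ell$ is a signed term with denominator $r_h$ in row $a\in\{\theta,\phi\}$ of $L_n$, its estimate evolves as in \cite[(29)]{li}:
\begin{equation}\label{eq:est}
\dot{\hat r}_\ell=s_h^T\dot z_h-\frac{\gamma_{an}}{c_\ell\,\hat r_\ell}\,\ell v_n,\qquad c_\ell>0 .
\end{equation}

\begin{remark}\label{rem:misprint}
The expanded formulas (37), (47) and (58) of \cite{li} have signs and edge labels that conflict with their derivation. For instance, (31) and (37) give the same force opposite signs, and (40) has edge $i$ where (12) has edge $k$. We follow the compact law and the replacement rule stated before (20) in \cite{li}. Read literally, the expanded formulas can destabilize the formation (Example~\ref{ex:sign}).
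\end{remark}

Collect the variables as
\[
x=(e,v),\qquad y=(q,\hat r).
\]
The closed loop has state $(y,v)$. It is smooth when $y$ lies in the open set $\Omega$ where all edge lengths and estimates are positive.

\begin{definition}\label{def}
Let $q^*$ have the desired angles, and let $y^*$ consist of $q^*$ and its exact distances. The controller \emph{stabilizes the formation at $q^*$} if there are $\delta,\kappa,\mu>0$ such that every solution with $|y(0)-y^*|+|v(0)|<\delta$ exists for all $t\ge0$ and satisfies, for some $y_\infty\in\Omega$,
\[
|x(t)|+|y(t)-y_\infty|\le\kappa\exp(-\mu t)\,|x(0)| .
\]
\end{definition}

In that case the equilibrium $(y^*,0)$ is Lyapunov stable, adjacent agents never collide, and the agents come to rest in a formation with the desired angles.

\subsection{Stability Analysis}

The first lemma reduces stabilization to a linear equation, and the second describes its coefficients.

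\begin{lemma}\label{lem:red}
Evaluate the $L_n$ at $q^*$, and suppose that
\begin{equation}\label{eq:char}
\lambda\xi+\sum_nL_nL_n^T\,\frac{C_n+\lambda\Delta_n}{m_n\lambda+D_n}\,\xi=0
\end{equation}
has no complex solution with $\re\lambda\ge0$ and $\xi\ne0$. Then the controller stabilizes the formation at $q^*$.
\end{lemma}

\begin{proof}
The equations
\[
\dot e=\sum_nL_nv_n,\qquad m_n\dot v_n=-D_nv_n-\hat L_n^T(C_ne+\Delta_n\dot e)
\]
have the form $\dot x=A(y)x$ with $A$ continuous, and $\hat L_n=L_n$ at $y^*$. If $A(y^*)(\xi,u)=\lambda(\xi,u)$ with $\re\lambda\ge0$, then
\[
\lambda\xi=\sum_nL_nu_n,\qquad (m_n\lambda+D_n)u_n=-L_n^T(C_n+\lambda\Delta_n)\xi .
\]
Eliminating $u$ gives \eqref{eq:char}, so $\xi=0$ and then $u=0$. Hence all eigenvalues of $A(y^*)$ have negative real part.

Take $S$ from Lyapunov's matrix theorem and put $\|x\|^2=x^TSx$. Every term of $\dot y$ in \eqref{eq:model} and \eqref{eq:est} contains a velocity as a factor. By continuity, there are therefore $\rho,\mu,b>0$ such that the ball $|y-y^*|\le\rho$ lies in $\Omega$ and
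\[
x^TSA(y)x\le-\mu\|x\|^2,\qquad |\dot y|\le b\|x\|
\]
on the compact set where $|y-y^*|\le\rho$ and $\|x\|\le\rho$. While a solution remains in this set,
\[
\|x(t)\|\le\exp(-\mu t)\|x(0)\|,\qquad |y(t)-y(0)|\le b\|x(0)\|/\mu .
\]
For small $\delta$, these bounds keep the solution away from the boundary of the set, so it exists and obeys them for all $t\ge0$. Integrating $|\dot y|\le b\|x\|$ over $[t,\infty)$ shows that $y$ converges at the same rate.
\end{proof}

\begin{lemma}\label{lem:gram}
For every non-collinear triangle there are a symmetric positive definite matrix $G$ and numbers $\sigma_n>0$ such that
\[
L_nL_n^T=\sigma_nG,\qquad n=1,2,3 .
\]
\end{lemma}

\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$ and put $w=(q_2-q_1)/(q_3-q_1)\notin\mathbb R$. The triangle is similar to $(0,w,1)$, so $\cos\theta=\cos\arg w$ and $\cos\phi=\cos\arg(1-w)$. Let $F$ be the real Jacobian of $e$ with respect to $w$. Its rows are nonzero, because $\sin\theta\sin\phi\ne0$, and they are orthogonal to the non-parallel vectors $w$ and $1-w$, respectively. Thus $F$ is invertible.

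The ratio $w$ is holomorphic in each $q_n$, with nonzero derivatives
\[
(w_1,w_2,w_3)=\frac{(q_2-q_3,\ q_3-q_1,\ q_1-q_2)}{(q_3-q_1)^2}.
\]
Hence $L_n=FR_n$, where $R_n$ is the matrix of multiplication by $w_n$, a rotation scaled by $|w_n|$. It follows that $L_nL_n^T=|w_n|^2FF^T$. Take $\sigma_n=|w_n|^2$ and $G=FF^T$.
\end{proof}

We can now prove the main theorem of \cite{li}.

\begin{theorem}\label{thm:main}
Let three agents obey \eqref{eq:model} with any $m_n,D_n>0$, and let $q^*$ be any non-collinear triangle with the desired angles. For all gains $c_{an}>0$, $d_{an}\ge0$ and $c_\ell>0$, the controller \eqref{eq:U}--\eqref{eq:est} stabilizes the formation at $q^*$ in the sense of Definition~\ref{def}.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:char} holds with $\re\lambda\ge0$ and $\xi\ne0$. Multiply it on the left by $\xi^HG^{-1}$. By Lemma~\ref{lem:gram},
\[
\lambda\,\xi^HG^{-1}\xi+\sum_{n=1}^3\ \sum_{a\in\{\theta,\phi\}}\sigma_n\,\frac{c_{an}+\lambda d_{an}}{m_n\lambda+D_n}\,|\xi_a|^2=0 .
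\]
The first term has nonnegative real part. Every fraction has positive real part, since
\[
\re\big[(c+\lambda d)(m\bar\lambda+D)\big]=cD+(cm+dD)\re\lambda+dm|\lambda|^2>0 .
\]
This is a contradiction, so Lemma~\ref{lem:red} applies.
\end{proof}

\begin{remark}
The hypothesis can be phrased through the initial angles, as in \cite{li}. Given $q(0)$ with small $e(0)$, keep agents 1 and 3 fixed and move agent~2, on its side of their line, to the point where both angles are exact. This defines $q^*$. For a fixed base length $r_j(0)$, the move tends to zero with $e(0)$, since a vertex depends continuously on the base angles. The closed loop is invariant under isometries, so $\delta$ depends on $q^*$ only through its size. Thus, for each initial size, the agents converge whenever the initial angle errors, velocities and estimation errors are small enough. The last two are not mentioned in the statement in \cite{li}, but they are part of its Lyapunov function, and they must be restricted (Examples~\ref{ex:vel} and~\ref{ex:est}).
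\end{remark}

\begin{remark}
The true scale need not be known. For any $\alpha>0$, we may let $y^*$ contain $\alpha$ times the exact distances. Then $\hat L_n=L_n/\alpha$ at $y^*$, which only rescales the gains, and the proof is unchanged.
\end{remark}

\begin{remark}\label{rem:energy}
Let $H$ be the sum of the kinetic energy, a spring energy $\frac12e^T\bar Ce$ with $\bar C$ symmetric, and weighted squares of the estimation errors. At a state with exact estimates,
\[
\dot H=\sum_ne^T(\bar C-C_n)L_nv_n+O(|v|^2).
\]
Each $L_n$ is invertible, so $\dot H\le0$ near the equilibrium forces $C_1=C_2=C_3=\bar C$. The Hamiltonian \cite[(63)]{li} has $\bar C=C_1+C_2+C_3$ and fails this test. When the spring gains differ, so does every other choice of $\bar C$.
\end{remark}

\section{Extension to triangulated Laman graphs}

A triangulated Laman graph grows from one edge by repeatedly joining a new node to both ends of an existing edge. With $N$ nodes it has $M=N-2$ triangles. Choose two angles in each triangle and stack their cosine errors in $e\in\mathbb R^{2M}$, so that $L_n=\partial e/\partial q_n\in\mathbb R^{2M\times2}$.

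Each agent adds the forces of the triangles that contain it. The controller is again \eqref{eq:U}--\eqref{eq:est}, now with diagonal $2M\times2M$ gain matrices, whose entries for triangles not containing the agent have no effect. Definition~\ref{def}, Lemma~\ref{lem:red} and its proof apply word for word.

\begin{lemma}\label{lem:rank}
Suppose that no triangle is collinear. If $\eta\in\mathbb C^{2M}$ satisfies $L_n^T\eta=0$ for all $n$, then $\eta=0$.
\end{lemma}

\begin{proof}
The node added last lies in only one triangle, and its $2\times2$ Jacobian for that triangle is invertible by Lemma~\ref{lem:gram}. So the two entries of $\eta$ for that triangle vanish. Delete the node and repeat.
\end{proof}

\begin{theorem}\label{thm:laman}
Let agents \eqref{eq:model} be connected by a triangulated Laman graph, and let $q^*$ have the desired angles and no collinear triangle. Suppose that, for each controlled angle $a$, the three agents of its triangle use the same gains $c_a>0$ and $d_a\ge0$. Then the controller \eqref{eq:U}--\eqref{eq:est} stabilizes the formation at $q^*$.
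\end{theorem}

\begin{proof}
We may take $C_n=C=\diag(c_a)$ and $\Delta_n=\Delta=\diag(d_a)$ for all $n$. Suppose that \eqref{eq:char} holds with $\re\lambda\ge0$ and $\xi\ne0$. Then $\eta=(C+\lambda\Delta)\xi\ne0$, and multiplication by $\eta^H$ gives
\[
\sum_a(c_a\lambda+d_a|\lambda|^2)|\xi_a|^2+\sum_n\frac{|L_n^T\eta|^2}{m_n\lambda+D_n}=0 .
\]
The first sum has nonnegative real part, and the second has positive real part by Lemma~\ref{lem:rank}. This is a contradiction, so Lemma~\ref{lem:red} applies.
\end{proof}

\section{Examples}

The following examples explain the hypotheses; the proofs above do not depend on them. In all of them, $m_n=D_n=1$ and $\Delta_n=C_n$.

\begin{example}[Initial velocities]\label{ex:vel}
Start at $q^*$ with exact estimates and $v(0)=-2q^*$. The solution is $q(t)=(2\exp(-t)-1)q^*$, with $e\equiv0$ and $U_n\equiv0$. All agents collide at $t=\log2$, although the initial angles are exact.
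\end{example}

The other examples use a common test. A state with the desired angles, $v=0$ and any positive estimates is an equilibrium. \emph{It is unstable if
\[
K=\sum_nL_n\hat L_n^TC_n
\]
has an eigenvalue with negative real part.} Indeed, let $K\xi=-\lambda\xi$ with $\xi\neq0$ and $\re\lambda>0$. Setting $u_n=-\hat L_n^TC_n\xi$ gives $A(y)(\xi,u)=\lambda(\xi,u)$. The Jacobian $\mathcal A$ of the closed loop at the equilibrium satisfies $T\mathcal A=A(y)T$, where $T$ is the derivative of $(y,v)\mapsto x$. Since $T$ is onto by Lemma~\ref{lem:rank}, $\lambda$ is also an eigenvalue of $\mathcal A$. An equilibrium whose Jacobian has an eigenvalue with positive real part is Lyapunov unstable \cite[Theorem~4.7]{khalil}. The test does not depend on the formula for $\hat L_n$. It makes no claim about where the escaping trajectories end.

\begin{example}[Initial estimates]\label{ex:est}
Take an equilateral triangle with unit sides and $C_n=I_2$. Then $\sigma_n=1$ and $P_js_k=-P_js_i$. Let the estimates of $r_j$ in the first row of $\hat L_1$ and the second row of $\hat L_3$ equal $1/5$, and let the others be exact. By \eqref{eq:L} and Lemma~\ref{lem:gram},
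\[
\hat L_1=\matr{1&-4\\0&1}L_1,\qquad \hat L_3=\matr{1&0\\-4&1}L_3,\qquad K=G\matr{3&-4\\-4&3}.
\]
Since $\det K<0$, this equilibrium is unstable.
\end{example}

\begin{example}[The expanded formulas]\label{ex:sign}
With our edge orientation, which is that of \cite[(11)--(13)]{li}, formula (37) of \cite{li} reverses the sign of the first row of $\hat L_1$. At exact estimates this row contributes $-c_{\theta1}\sigma_1G_{11}$ to $\tr K$, and no other contribution involves $c_{\theta1}$. For large $c_{\theta1}$ the trace is negative, so the equilibrium is unstable. Reversing all edges moves the same defect to the $\phi$-term of (58).
\end{example}

\begin{example}[Four agents with unequal gains]
Let the triangle $(1,2,3)$ have an obtuse angle $\phi^*$ at agent~3, and let $J_n=FR_n$ be its Jacobians from the proof of Lemma~\ref{lem:gram}. Join a fourth agent at $q_4^*=q_2^*+q_3^*-q_1^*$ to agents 2 and 3. A half-turn maps $(1,2,3)$ to $(4,3,2)$. In the second triangle we control the images of $\theta$ and $\phi$, whose Jacobians with respect to $q_4,q_3,q_2$ are $-J_1,-J_2,-J_3$.

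Take exact estimates. Give agent~2 unit gains in the first triangle and agent~3 unit gains in the second, and set all other spring gains to $\varepsilon$. At $\varepsilon=0$,
\[
K=\matr{J_2J_2^T&-J_3J_2^T\\-J_3J_2^T&J_2J_2^T}.
\]
On the invariant subspace of vectors $(\zeta,-\zeta)$, this matrix acts as $(J_2+J_3)J_2^T=-J_1J_2^T$. The symmetric part of $R_1R_2^T$ is $\re(w_1\bar w_2)I_2=-|w_1w_2|\cos\phi^*\,I_2$, so
\[
\tr(-J_1J_2^T)=|w_1w_2|\cos\phi^*\,\tr G<0 .
\]
Thus $K$ has an eigenvalue with negative real part, and this persists for small $\varepsilon>0$. All gains are then positive and the equilibrium is unstable. The condition on the gains in Theorem~\ref{thm:laman} therefore cannot simply be removed.
\end{example}

\section{Conclusions and future research}

Each vertex of a triangle acts on its shape through a rotation and a scaling. This fact reduces the local convergence theorem of \cite{li} to the sign of one real part, for all positive gains, and yields an exponential rate. On larger triangulated Laman graphs, the same reduction proves local convergence for shared gains, while unequal gains can cause instability.

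We have not treated the maneuver controllers of \cite{li} or estimated the region of attraction. It would also be useful to determine which larger formations are stable for every choice of positive gains.

\end{document}
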